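# Sharp No-Free-Lunch Thresholds for Classical and Quantum Learning Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-Free-Lunch (NFL) theorems measure how much a training set can reveal about a uniformly random target. For learning a $d$-dimensional unitary under a fixed observable, Wang et al. stated such theorems for one classical and two quantum protocols, and concluded that the classical protocol needs $d^2$ training states. We prove NFL theorems that hold for every learner and every observable, and that correct this conclusion. With Haar-random inputs and exact outcome probabilities, a classical learner removes only a vanishing fraction of the prior risk when $d-N\gg d^{7/8}\log d$, where $N$ is the number of training states. Its optimal risk is zero exactly when $N\ge 2d-r$, where $r$ is the rank of the observable, capped at $d-1$. For a full-rank observable, classical learning therefore jumps from nothing to everything at $N\sim d$. For both quantum protocols we compute the optimal risk on every input set. A quadratic separation survives for weak learning.

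## I. Introduction

The performance of a learning model is limited by the information in its data, however well the model is optimized. In quantum machine learning this information depends on whether the output of an experiment is measured or kept as a quantum state. NFL theorems compare these options by averaging the prediction error over all targets.

Wang et al. [1] made this comparison for learning $\psi\mapsto\langle\psi|U^\dagger OU|\psi\rangle$, where $U$ is unknown and $O$ is known. Their classical learning protocols (CLC-LPs) see measurement probabilities. Their restricted quantum protocols (ReQu-LPs) see the states $U|\psi_j\rangle$, and their quantum protocols (Qu-LPs) see $U^\dagger|\psi_j\rangle$. Their classical theorem asserts a risk of order at least $1-N/d^2$ times the prior risk.

That derivation treats the unobserved phases of the trained model as independent and uniform. It does not cover arbitrary learners, and its conclusion fails once unitarity forces those phases to align. We instead study the *gain* $g$, the fraction of the prior risk removed by the best learner. Table I summarizes the results.

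| Training size | Classical | Restricted quantum and quantum |
|---|---|---|
| $N\le d/8$ | $\Theta(N/d^2)$ | $N^2/(d^2-1)$ |
| $d-N\gg d^{7/8}\log d$ | $o(1)$ | $N^2/(d^2-1)$ |
| $N\ge(1+\varepsilon)d$ | at least $c_\varepsilon>0$ | $1$ |
| Least $N$ with zero risk | $2d-r$ | $d$ |

*Table I. Gains and zero-risk thresholds for Haar-random inputs.*

Our contributions are as follows.

- **Classical protocols (Theorem 1).** For every observable, we locate the onset of learning to first order and the point of zero risk exactly. The main difficulty is that $N$ slightly below $d$ already supplies almost as many exact equations as there are unknowns. We show that they are still nearly useless for prediction.
- **Quantum protocols (Theorems 2 and 3).** We replace the bounds of [1] by exact optimal risks for arbitrary inputs. These results are elementary and serve as the benchmark.
- **Separation (Corollary 1).** If a given gain costs $M$ quantum training states, it costs $\Theta(\min\{M^2,d\})$ classical ones.

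Section II reviews related work, Section III defines the problem, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Throughout, $d\ge3$; for $n$ qubits, $d=2^n$. The norm $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### B. Related work

*1. Quantum NFL theorems.* These originate with Poland et al. [2] and were extended to entangled data and finite measurements in [3, 4]. The overlap graph that we use for the quantum protocols appears in work of Mayer and Knill [5] on identifying unitaries.

*2. Recovery from intensities.* For a rank-one observable, a CLC-LP is complex phase retrieval. The closest earlier result is that of Mondelli and Montanari [6], who located weak recovery of one vector at $N\sim d$ in the limit of vanishing noise; see also [7]. Almost-everywhere recovery of one vector takes $2d$ intensities [8–10]. Since the norm is known here, this corresponds to our case $r=1$.

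Recovering each row separately identifies a whole matrix, up to row phases, from $O(d)$ inputs [11]. So the failure of the $d^2$ bound of [1] already follows from known results. Minimal schemes with designed inputs and varying measurements appear in [12]. These works give no lower bound on the risk when up to $d$ orthogonal vectors are measured on the same inputs. In that setting orthogonality couples the rows strongly enough to halve the exact-recovery threshold.

*3. Borrowed methods.* Bounding prediction through a second moment follows [6]. Equation (7) below is a form of the bosonic colour–flavour transformation [13, 14]. We also use Jucys–Murphy expansions [15], positivity in the style of Ginibre [16], integration by parts for total variation [17], and the standard principle that one more generic measurement separates a finite fibre (cf. [18]).

## III. Problem setup for quantum dynamics learning

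### A. Risk function

Let $O=\sum_{q=1}^d o_q|q\rangle\langle q|$ be non-scalar, with its nonzero eigenvalues listed first. Put
$$r=\min\{\operatorname{rank}O,\,d-1\},\qquad O_0=O-\frac{\operatorname{Tr}O}{d}I,\qquad R_0=\frac{\|O_0\|_F^2}{d(d+1)}.$$
The target $U$ is Haar random, and the known inputs $\psi_1,\dots,\psi_N$ are independent of it. A learner maps the dataset $\mathcal D$ to an arbitrary function $h$. Its risk is
$$R_U(h)=\int\big(\langle\psi|U^\dagger OU|\psi\rangle-h(\psi)\big)^2\,d\psi .$$

### B. Learning protocols

As in [1], the responses are exact. The response to $\psi_j$ is:

- for a CLC-LP, the probabilities $y_{qj}=|\langle q|U|\psi_j\rangle|^2$ for $q\le r$ (when $r=d-1$, these determine the last one);
- for a ReQu-LP, the density matrix of $U|\psi_j\rangle$;
- for a Qu-LP, the density matrix of $U^\dagger|\psi_j\rangle$.

## IV. NFL theorems for quantum dynamics learning

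### A. Reduction to the gain

**Lemma 1.** Let $A=U^\dagger O_0U$ and $g=\mathbb E\|\mathbb E[A|\mathcal D]\|_F^2/\|O_0\|_F^2$. The minimum of $\mathbb E R_U(h)$ over all learners is $(1-g)R_0$. A unitary drawn from the posterior is perfectly trained and has average risk $2(1-g)R_0$.

We write $g_{\rm C}$, $g_{\rm RQ}$ and $g_{\rm Q}$ for the gains of the three protocols.

### B. NFL theorem for classical learning protocols

**Theorem 1 (NFL for CLC-LPs).** Let the inputs be $N\ge1$ independent Haar states. For every non-scalar $O$:

1. $g_{\rm C}\ge N/(d^2+N-2)$. If $N\le d/8$, then also $g_{\rm C}\le64N/d^2$.
2. If $N<d$, then
$$g_{\rm C}\le C\left(\frac{d^{7/8}\log d}{d-N}\right)^4 .$$
3. For each $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $d_\varepsilon$, independent of $O$, such that $g_{\rm C}\ge c_\varepsilon$ whenever $d\ge d_\varepsilon$ and $N\ge(1+\varepsilon)d$.
4. $g_{\rm C}=1$ if and only if $N\ge2d-r$.

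The upper bounds in parts 1 and 2 hold even if all $d$ probabilities are revealed.

Part 1 establishes the rate $N/d^2$ of [1] against all learners, for $N\le d/8$, and shows that it is attained. Part 4 shows that it cannot persist. For a Pauli observable, $d+1$ states give zero risk, while $(1-\varepsilon)d$ states leave all but $O_\varepsilon(d^{-1/2}\log^4d)$ of the prior risk. Part 4 is also consistent with the simulations in [1], which report zero classical error at $N=64$ for $d=16$.

### C. NFL theorem for restricted quantum learning protocols

Fix the inputs and join two of them when they are not orthogonal. Let $E_1,\dots,E_\ell$ project onto the spans of the connected components, and let $E_0=I-\sum_{i\ge1}E_i$. Define
$$\mathcal E(X)=\sum_{i\ge1}E_iXE_i+\frac{\operatorname{Tr}(E_0X)}{\operatorname{Tr}E_0}E_0,$$
omitting the last term if $E_0=0$.

**Theorem 2 (NFL for ReQu-LPs).** For every input set,
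$$g_{\rm RQ}=\frac{\sum_{i\ge1}(\operatorname{Tr}E_i)^2-\mathbf 1[E_0=0]}{d^2-1}.$$
For orthonormal inputs, $g_{\rm C}=g_{\rm RQ}$.

### D. NFL theorem for quantum learning protocols

**Theorem 3 (NFL for Qu-LPs).** For every input set, $g_{\rm Q}=\|\mathcal E(O_0)\|_F^2/\|O_0\|_F^2$. If the joint law of the inputs is unitarily invariant, then $g_{\rm Q}=g_{\rm RQ}$ on average. For $N\le d$, suitable eigenvectors of $O$ give $g_{\rm Q}\ge N/d$.

The advantage of $U^\dagger$ therefore comes from aligning the inputs with the observable.

### E. Separation between the protocols

Let $N_\bullet(\gamma)$ be the least number of Haar inputs giving gain at least $\gamma$. The three theorems immediately give the following.

**Corollary 1.** Uniformly in $O$ and $d^{-2}\le\gamma\le1$,
$$N_{\rm RQ}(\gamma)=N_{\rm Q}(\gamma)=\big\lceil\sqrt{\gamma(d^2-1)}\,\big\rceil,\qquad N_{\rm C}(\gamma)=\Theta(\min\{\gamma d^2,d\}).$$
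For fixed $\gamma>0$ and $r=d-o(d)$, we have $N_{\rm C}(\gamma)=(1+o(1))d$.

## V. Conclusion

Quantum responses reduce the risk gradually. Classical responses to Haar inputs reduce it negligibly until $N\sim d$, and then catch up within a factor of two. We have not determined the true width of the transition, or the classical learning curve between $d$ and $2d-r$. Our results concern information only, and we do not claim an efficient algorithm at $N=2d-r$.

---

***Roadmap.*** Appendix A lists standard facts and Appendix B proves Lemma 1. Appendix C proves Theorem 1. It reduces the gain to a second moment, bounds that moment after adding a tiny amount of noise, and shows that the noise is statistically invisible. Appendix D proves Theorems 2 and 3.

## Appendix A: Notation and standard facts

The symbols $s_\lambda,h_k,p_k$ denote Schur functions, complete symmetric functions and power sums, evaluated on eigenvalues. Write $(a)_k=a(a+1)\cdots(a+k-1)$ and $(a)_\lambda=\prod_{(i,j)\in\lambda}(a+j-i)$. The matrix $\Theta$ is a uniformly random diagonal unitary.

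**(F1)** For traceless Hermitian $M$ and Haar $\psi$,
$$\mathbb E\langle\psi|M|\psi\rangle^2=\operatorname{Tr}M^2/(d)_2,\qquad \mathbb E\langle\psi|M|\psi\rangle^3=2\operatorname{Tr}M^3/(d)_3 .$$

**(F2)** We have $L^2(\mathbb{CP}^{d-1})=\bigoplus_k\mathcal H_k$. The space $\mathcal H_k$ is irreducible, with highest weight $(k,0,\dots,0,-k)$ and character $\chi_k=|h_k|^2-|h_{k-1}|^2$. Polynomials of bidegree $(K,K)$ span $\bigoplus_{k\le K}\mathcal H_k$. Averaging over the states orthogonal to a given state acts on $\mathcal H_k$ as $(-1)^k/\binom{k+d-2}{k}$.

**(F3)** Let $\mathsf S(T)=\bigoplus_k\operatorname{Sym}^kT$ act on Fock space, which has the occupation basis $|\mathbf n\rangle$. If $\|T\|<1$, then $\operatorname{Tr}\mathsf S(T)=\det(I-T)^{-1}$. Under $U(d)\times U(d)$ we have $\operatorname{Sym}(\mathbb C^d\otimes\mathbb C^d)=\bigoplus_\lambda V_\lambda\otimes V_\lambda$, where $V_\lambda$ is irreducible with character $s_\lambda$.

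**(F4)** [15, 19] The Cauchy identity reads $\prod_i\det(I-z_iW)^{-1}=\sum_\lambda s_\lambda(z)s_\lambda(W)$. For Haar $R\in U(\sigma)$ and $j\le\sigma$,
$$\frac1{j!}\,\mathbb E(\operatorname{Tr}zR\omega R^\dagger)^j=\sum_{\lambda\vdash j}\frac{s_\lambda(z)s_\lambda(\omega)}{(\sigma)_\lambda}.$$
With $J_i=\sum_{a<i}(a\,i)$, the element $\prod_{i\le j}(\sigma+J_i)$ acts as $(\sigma)_\lambda$ on the irreducible representation $\lambda$ of $S_j$.

**(F5)** A real polynomial $p\ne0$ of degree at most $k$ in standard Gaussians satisfies $\Pr(|p|\le\epsilon^k\|p\|_2)\le Ck\epsilon$ [20]. Quadratic polynomials satisfy $\|p\|_4\le C\|p\|_2$.

**(F6)** [6] Fix $\delta>1$, and let $u\in\mathbb C^d$ be a Haar state. From $N\sim\delta d$ intensities $|\langle a_j,u\rangle|^2$ with independent complex Gaussian $a_j$, one can compute a unit vector $\hat u$ with $\liminf_d\mathbb E|\langle\hat u,u\rangle|>0$.

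## Appendix B: Proof of Lemma 1

The posterior mean minimizes squared loss. By (F1), its risk is $\mathbb E\|A-\mathbb E[A|\mathcal D]\|_F^2/(d)_2=(1-g)R_0$. A conditionally independent copy of $A$ has twice this mean squared error. ∎

By Cauchy–Schwarz, every Hermitian statistic $T(\mathcal D)$ also gives
$$g\ge\frac{(\mathbb E\operatorname{Tr}AT)^2}{\|O_0\|_F^2\,\mathbb E\|T\|_F^2}.\tag{1}$$

## Appendix C: Proof of Theorem 1

Put $\Pi_q=U^\dagger|q\rangle\langle q|U$. For the upper bounds we reveal all $d$ probabilities, which can only increase the gain $g$.

Let $P_N$ be the law of the samples $(\psi_j,y_j)_{j\le N}$. Let $Q_N$ be the law under which the $y_j$ are instead uniform on the simplex, independently of each other and of the inputs.

### 1. From the gain to a second moment

**Lemma 2.** Let $g$ be the gain from $N$ samples. For any law $P'$ of $N+m$ samples,
$$m\Big(\frac{dg}{16}-8d^2\,{\rm TV}(P',P_{N+m})\Big)\le{\rm KL}(P'\|Q_{N+m}).$$

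*Proof.* Let $M_q=\mathbb E[\Pi_q-I/d\mid\text{first }N\text{ samples}]$. The matrix $(\mathbb E\operatorname{Tr}M_pM_q)_{pq}$ is permutation invariant with zero row sums, so it is a multiple of $(\delta_{pq}-1/d)$. Since $\mathbb E[A|\mathcal D]=\sum_qo_qM_q$, the multiple is $g$. Hence $\sum_q\mathbb E\operatorname{Tr}M_q^2=(d-1)g$.

For a further sample $(\psi,y)$, set
$$\xi_q=d\langle\psi|M_q|\psi\rangle,\qquad\mu_q=1+\xi_q/2,\qquad\varphi=\sum_q\big(1-\log\mu_q-d\,y_q/\mu_q\big).$$
Then $\mu_q\in[1/2,d]$, $\sum_q\mu_q=d$ and $|\varphi|\le4d^2$. For uniform $y$, the Dirichlet integral gives $\mathbb E(\sum_qy_q/\mu_q)^{-d}=\prod_q\mu_q$. Since $e^{1-a}\le1/a$, it follows that $\mathbb E_ye^\varphi\le1$.

Under $P$, the mean of $d\,y_q$ given $\psi$ and the first $N$ samples is $2\mu_q-1$. Using $\sum_q\log\mu_q\le0$, we get
$$\mathbb E_P\varphi\ge\sum_q\mathbb E(\mu_q^{-1}-1)=\sum_q\mathbb E\frac{\xi_q^2}{4+2\xi_q}\ge\sum_q\frac{(\mathbb E\xi_q^2)^2}{4\mathbb E\xi_q^2+2\mathbb E\xi_q^3}.$$
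By (F1) and $M_q\preceq I$, we have $\mathbb E\xi_q^3\le2\mathbb E\xi_q^2$. Thus
$$\mathbb E_P\varphi\ge\frac{d(d-1)}{8(d+1)}\,g\ge\frac{dg}{16}.$$
Let $\Phi$ be the sum of $\varphi$ over the last $m$ samples. Then $\mathbb E_Qe^\Phi\le1$, so $\mathbb E_{P'}\Phi\le{\rm KL}(P'\|Q)$. Replacing $P'$ by $P$ changes $\mathbb E\Phi$ by at most $8d^2m\,{\rm TV}$. ∎

For an integer $K\ge2$, define $P_N^K$ by keeping the labels and replacing each input $\psi$ by a random $\tilde\psi$ with density proportional to $|\langle\psi|\tilde\psi\rangle|^{2K}$.

For $t=\rho^2\in(0,1)$ and Haar $W$, define
$$\kappa_t(W)=\sum_kt^k\,\mathbb E_\Theta\chi_k(\Theta W)=(1-t)\,\mathbb E_\Theta|\det(I-\rho\Theta W)|^{-2},\qquad Z_N(t)=\mathbb E\,\kappa_t(W)^N.\tag{2}$$
The two forms of $\kappa_t$ agree by (F2) and (F3), because averaging the global phase of $\Theta$ removes the terms $h_k\bar h_l$ with $k\ne l$.

**Lemma 3.** We have
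$${\rm KL}(P_N\|Q_N)\le\sup_{t<1}\log Z_N(t),\qquad{\rm KL}(P_N^K\|Q_N)\le N\log4+\log Z_N(1-1/K).$$

*Proof.* Identify functions on the simplex with torus-invariant functions of a state. Take real orthonormal bases $\{e_a\}$ of each $\mathcal H_k$ and $\{u_b\}$ of its torus-invariant subspace. With $\pi$ denoting the action of $U(d)$,
$$\mathbb E_P\prod_je_{a_j}(\psi_j)u_{b_j}(y_j)=\mathbb E_U\prod_j\langle u_{b_j},\pi(U)e_{a_j}\rangle .$$
Square this using an independent copy $U'$, and put $W=UU'^\dagger$. The squared coefficients of degrees $k_1,\dots,k_N$ then sum to
$$\mathbb E_W\prod_j\mathbb E_\Theta\chi_{k_j}(\Theta W).$$
By monotone convergence, the total over all degrees is $\sup_tZ_N(t)$. The basis functions span a dense space of continuous functions. So if the total is finite, $P_N$ has a density with this squared $L^2(Q_N)$ norm. Jensen's inequality gives the first claim.

By (F2), the noise acts on $\mathcal H_k$ as a scalar $\beta_k$, with $|\beta_k|\le1$ and $\beta_k=0$ for $k>K$. Hence $\beta_k^2\le4(1-1/K)^k$, and the same argument gives the second claim. ∎

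Let $\nu$ be the probability measure proportional to $\kappa_t^N\,dW$. Then $Z_{N+1}/Z_N=\mathbb E_\nu\kappa_t$.

### 2. Few samples

**Lemma 4.** If $2N+1<d$, then $Z_{N+1}(t)/Z_N(t)\le(d-N-1)/(d-2N-1)$.

*Proof.* Positive-definite functions on $U(d)$ are closed under products and complex conjugation, and have nonnegative Haar integrals. Characters are positive definite, and so are the functions $c_{\mathbf n}(W)=\langle\mathbf n|\mathsf S(W)|\mathbf n\rangle$. By (2), $\kappa_t=(1-t)\sum t^{|\mathbf n|}|c_{\mathbf n}|^2$ is also positive definite.

Let $X$ be the complex vector field with $XW=W^2$ and $XW^{-1}=-I$. It equals $\sum_{a,b}W_{ab}\partial_{ab}$, where $\partial_{ab}$ is the left-invariant field with $\partial_{ab}W=W|a\rangle\langle b|$. Since $\sum\partial_{ab}W_{ab}=d\,p_1$, integration by parts gives
$$\int(X+d\,p_1)f\,dW=0.\tag{3}$$

For $D$ diagonal, $F=\det(I-DW)^{-1}=\sum D^{\mathbf n}c_{\mathbf n}$ satisfies
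$$(X+p_1)F=\sum_q\partial_{D_q}F,\qquad\partial_\epsilon F(W+\epsilon I)\big|_{0}=\sum_q(D_q+D_q^2\partial_{D_q})F.$$
Compare coefficients and use $\bar c_{\mathbf n}(W)=c_{\mathbf n}(W^{-1})$. This gives
$$(X+p_1)c_{\mathbf n}=\sum_q(n_q+1)c_{\mathbf n+e_q},\qquad X\bar c_{\mathbf n}=-\sum_qn_q\bar c_{\mathbf n-e_q}.$$
Consequently
$$(X+p_1)\kappa_t=(1-t)^2\sum_{\mathbf n,q}t^{|\mathbf n|}(n_q+1)\,c_{\mathbf n+e_q}\bar c_{\mathbf n}$$
is positive definite. Put $s=d-N$ and apply (3) to $f\kappa_t^N$. For every smooth positive-definite $f$, we obtain
$$\mathbb E_\nu(X+s\,p_1)f\le0.\tag{4}$$

On class functions, $X=\sum x_i^2\partial_{x_i}$ in the eigenvalues, and $X$ multiplies the Vandermonde determinant by $(d-1)p_1$. Weyl's character formula therefore gives
$$(X+s\,p_1)s_\lambda=\sum_i(s+\lambda_i-i+1)\,s_{\lambda+e_i},$$
summed over dominant weights $\lambda+e_i$.

Take $\lambda=(k-1,0,\dots,0,-k)$ in (4). The term $i=2$, if present, is nonnegative and can be dropped. For $b_k=\mathbb E_\nu\chi_k$ we get $(s+k-1)b_k\le(N+k-1)b_{k-1}$. By Gauss's summation formula,
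$$\mathbb E_\nu\kappa_t=\sum_kt^kb_k\le\sum_k\frac{(N)_k}{(s)_k}=\frac{s-1}{s-N-1}.\qquad∎$$

*Proof of part 1.* For $N\le d/8$, Lemma 4 gives
$$\log Z_{2N}(t)\le\sum_{j<2N}\frac{j}{d-2j-1}\le\frac{4N^2}{d}.$$
Lemmas 2 and 3, with $m=N$ and $P'=P_{2N}$, yield $g\le64N/d^2$.

For the lower bound, take $T=\sum_j\langle\psi_j|A|\psi_j\rangle(|\psi_j\rangle\langle\psi_j|-I/d)$, which is computable from the original labels. By (F1),
$$\mathbb E\operatorname{Tr}AT=NR_0,\qquad\mathbb E\|T\|_F^2=NR_0(d^2+N-2)/(d)_2 .$$
Now apply (1). ∎

### 3. The second moment up to the threshold

Fix $\varrho\in[0,1)$ and suppose $\sigma=d-N-1\ge1$. Let $\mathcal L_\varrho$ denote expectation under the probability measure proportional to $|\det(I-\varrho W)|^{-2}d\nu$. The next lemma expresses its oscillatory moments through a positive matrix.

**Lemma 5.** There is a random $\sigma\times\sigma$ matrix $\omega\succeq0$ with $\operatorname{Tr}\omega\le1$ such that, for all $\lambda\vdash j\le\sigma$,
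$$\mathcal L_\varrho(s_\lambda)=\frac{(d)_j}{(\sigma)_\lambda}\,\mathbb E\,s_\lambda(\omega).\tag{5}$$

*Proof.* On $\operatorname{Sym}(\mathbb C^d\otimes\mathbb C^d)$, let $\mathsf L=\mathsf S(W\otimes I)$ and $\mathsf R=\mathsf S(I\otimes W)$. For trace-class $Y,Y'$ and Haar $W$,
$$\mathbb E\operatorname{Tr}(Y\mathsf L)\operatorname{Tr}(Y'\mathsf L^\dagger)=\mathbb E\operatorname{Tr}(Y\mathsf RY'\mathsf R^\dagger).\tag{6}$$
Indeed, let $Y_\lambda$ be the partial trace, over the second factor, of the diagonal block of $Y$ on $V_\lambda\otimes V_\lambda$. By Schur orthogonality, both sides equal $\sum_\lambda\operatorname{Tr}(Y_\lambda Y'_\lambda)/\dim V_\lambda$.

Let $a,b$ be $d\times d$ arrays with entries of modulus less than one, and regard their rows and columns as diagonal matrices. Taking $Y=\mathsf S(\operatorname{diag}a)$ and $Y'=\mathsf S(\operatorname{diag}b)$ in (6) gives
$$\mathbb E\prod_j\frac1{\det(I-a_{\cdot j}W)\det(I-b_{\cdot j}W^\dagger)}=\mathbb E\prod_q\frac1{\det(I-a_{q\cdot}Wb_{q\cdot}W^\dagger)}.\tag{7}$$
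Choose $a_{q\cdot}=\rho\Theta_q\oplus a'$ and $b_{q\cdot}=\rho\bar\Theta_q\oplus b'$. Here the $\Theta_q$ are independent and of size $N$, while $a'=\varrho\oplus z$ and $b'=\varrho\oplus0$, with $z=\operatorname{diag}(z_1,\dots,z_\sigma)$ small. After averaging the phases, the left side is a constant multiple of $\mathcal L_\varrho\prod_i\det(I-z_iW)^{-1}$.

For the right side, split $W$ into blocks of sizes $N$ and $\sigma+1$. Let $G_{\mathbf n}=\langle\mathbf n|\mathsf S(W)|\mathbf n\rangle$, with the matrix element taken in the first $N$ modes only. The phase average of one factor is
$$\sum_{\mathbf n}t^{|\mathbf n|}\operatorname{Tr}\big[\mathsf S(a')G_{\mathbf n}\mathsf S(b')G_{\mathbf n}^\dagger\big].\tag{8}$$
For $\zeta=\rho\Theta$, we claim that
$$\sum_{\mathbf n}\zeta^{\mathbf n}G_{\mathbf n}=\frac{\mathsf S(\gamma)}{\det(I-\zeta W_{11})},\qquad\gamma=W_{22}+W_{21}(I-\zeta W_{11})^{-1}\zeta W_{12}.$$
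By Schur's determinant formula, the trace of either side against $\mathsf S(T)$ is $\det(I-(\zeta\oplus T)W)^{-1}$ for all small $T$. Both sides preserve particle number, and the operators $\operatorname{Sym}^kT$ span all operators on $\operatorname{Sym}^k$. This proves the claim.

The matrix $\gamma$ is a contraction. Given $v$, put $u=(I-\zeta W_{11})^{-1}\zeta W_{12}v$. Then $W(u,v)=(\zeta^{-1}u,\gamma v)$, so $\|\gamma v\|\le\|v\|$.

Write the first column of $\gamma$ as $(v_0,v')$. By Parseval's identity, (8) equals
$$\mathbb E_\Theta\frac{|\det(I-\zeta W_{11})|^{-2}}{1-\varrho^2|v_0|^2}\cdot\frac1{1-w^\dagger zw},\qquad w=\Big(\frac{\varrho}{1-\varrho^2|v_0|^2}\Big)^{1/2}v'.$$
Here $\|w\|\le1$, and the first fraction is positive and independent of $z$. Multiplying over $q$ and normalizing at $z=0$ gives
$$\mathcal L_\varrho\prod_i\det(I-z_iW)^{-1}=\mathbb E\prod_{q=1}^d(1-w_q^\dagger zw_q)^{-1}$$
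for random vectors with $\|w_q\|\le1$. Their joint law is unitarily invariant, as the substitution $W\mapsto(I_{N+1}\oplus R)W$ shows.

Let $(\pi_q)$ be an independent uniform point of the simplex, and put $\omega=\sum_q\pi_qw_qw_q^\dagger$. Since $\mathbb E\pi^{\mathbf n}=\mathbf n!/(d)_{|\mathbf n|}$, the degree-$j$ part of the right side is $(d)_j\,\mathbb E(\operatorname{Tr}z\omega)^j/j!$. Comparing coefficients of $s_\lambda(z)$ by (F4) proves (5). ∎

**Lemma 6.** If $\sigma\ge3\sqrt d$, then
$$\log\frac{Z_{N+1}(t)}{Z_N(t)}\le C\,\frac{d^{3/2}\log d}{\sigma}\,\log\frac2{1-t}.$$

*Proof.* Put $B=d/\sigma$, $n=\lfloor\sigma/\sqrt{2d}\rfloor\ge2$, $\Omega=B\omega$ and $m_j=\mathbb E\operatorname{Tr}\Omega^j$.

*Step 1: power sums.* Let $j\le n$, and let $\tau$ be a $j$-cycle. Equation (5), Schur–Weyl duality and (F4) give
$$\mathcal L_\varrho(p_j)=\frac{(d)_j}{d^j}\sum_{k\ge0}(-\sigma)^{-k}\,\mathbb E\operatorname{Tr}\big[\Omega^{\otimes j}\,\tau\,h_k(J_1,\dots,J_j)\big].$$
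The term $k=0$ of the sum is $m_j$. The element $\tau h_k(J)$ is a sum of at most $\binom j2^k$ permutations, each with $\ell\le k+1$ cycles.

Let $b=\operatorname{Tr}\Omega\le B$, and let $x$ be an eigenvalue of $\Omega$ chosen with probability proportional to its size. A permutation with cycle lengths $j_1,\dots,j_\ell$ contributes
$$0\le\prod_i\operatorname{Tr}\Omega^{j_i}=b^\ell\prod_i\mathbb E_xx^{j_i-1}\le b^\ell\,\mathbb E_xx^{j-\ell}\le B^k(B+\operatorname{Tr}\Omega^j).$$
Since $\binom j2B/\sigma\le1/4$, we obtain
$$\Big|\frac{d^j}{(d)_j}\mathcal L_\varrho(p_j)-m_j\Big|\le\frac{B+m_j}3,\qquad1\le\frac{(d)_j}{d^j}\le e^{1/4}.$$
Unitarity gives $|p_n|\le d$, so $m_n\le2d$. Also $m_1\le B$. Log-convexity of the moments then gives $m_j\le B(2d)^{j/n}$. Hence, for every $\varrho$,
$$|\mathcal L_\varrho(p_j)|\le3B(2d)^{j/n}.\tag{9}$$
For $j>n$ this bound holds trivially.

*Step 2: integration in $\varrho$.* Let $\Xi(\varrho)=\log\mathbb E_\nu|\det(I-\varrho W)|^{-2}$. The measure $\nu$ is invariant under $W\mapsto\Theta W$, so $\log(Z_{N+1}/Z_N)\le\Xi(\rho)$. With $x_i$ the eigenvalues of $W$,
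$$\Xi'(\varrho)=2\operatorname{Re}\sum_{j\ge1}\varrho^{j-1}\mathcal L_\varrho(p_j)=\mathcal L_\varrho\sum_i\frac{2(\operatorname{Re}x_i-\varrho)}{|1-\varrho x_i|^2}.$$
Put $\varrho_0=(2d)^{-2/n}$. On $[0,\varrho_0]$, the first expression and (9) give
$$\Xi\le6B\sum_j(2d)^{-j/n}/j\le6B\log(1+n).$$
For $|x|=1$, the ratio $(1-\varrho)^2/|1-\varrho x|^2$ is nonincreasing in $\varrho$. At $\varrho_0$ it is at most $(1-\varrho_0)(1+2\operatorname{Re}\sum_j\varrho_0^jx^j)$. So for $\varrho\ge\varrho_0$, the second expression and (9) give
$$\Xi'(\varrho)\le\frac{2(1-\varrho_0)(d+6Bn)}{1-\varrho}\le\frac{28\,d\log(2d)}{n(1-\varrho)}.$$
Integrate, and use $1-\rho\ge(1-t)/2$. ∎

### 4. The linearized equations

For Hermitian $H$ and a vector $x$, put $\mathcal B_xH=(\operatorname{Im}\bar x_q(Hx)_q)_q$. These coordinates sum to zero and do not involve the diagonal of $H$.

**Lemma 7.** Let $1\le r<m$. There are $2m-r-1$ vectors $x\in\mathbb C^m$ for which the equations $(\mathcal B_xH)_q=0$, $q\le r$, force $H_{qp}=0$ for all $q\le r$ and $p\ne q$.

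*Proof.* For each $p\le r+1$, take
$$x=e_p+\epsilon e^{i\pi/4}\sum_{q\le r+1,\,q\ne p}e_q .$$
For these vectors the equation $q=r+1$ follows from the zero sum. For each $p>r+1$, take the two vectors $e_p+\epsilon\alpha\sum_{q\le r}e_q$ with $\alpha\in\{1,i\}$.

The equations involve only the entries named in the lemma and their conjugates. Divide those with $q\ne p$ by $\epsilon$, and let $\epsilon\to0$. For $p>r+1$ the limit gives $H_{qp}=0$. For distinct $p,q\le r+1$ it puts both $H_{qp}$ and $\bar H_{qp}$ in $e^{i\pi/4}\mathbb R$, so again $H_{qp}=0$. Injectivity persists for small $\epsilon>0$. ∎

Let $\mathsf H$ be the real space of $N\times N$ Hermitian matrices with zero diagonal, with the Frobenius norm. Let $x_1,x_2,\dots$ be independent standard complex Gaussian vectors in $\mathbb C^N$.

**Lemma 8.** Let $\mathcal K\subset\mathsf H$ be a subspace of dimension $D\ge1$. There is $k\le C\sqrt D$ such that, with probability at least $c$, the map $(\mathcal B_{x_1},\dots,\mathcal B_{x_k})$ on $\mathcal K$ has at least $cD$ singular values of size at least $1/2$.

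*Proof.* Take an orthonormal basis $H_i$ of $\mathcal K$ and put $\Sigma=\sum H_i^2$, so that $\operatorname{Tr}\Sigma=D$. For an integer $k\ge3\sqrt D$, let $Q$ project onto the eigenvalues of $\Sigma$ that are at most $k$. Its corank satisfies $n_k\le D/k\le\sqrt D/3$.

Put $A_i=QH_i$ and $\tilde{\mathcal B}_xH=(\operatorname{Im}\bar x_j(QHx)_j)_j$. Let $T_x=\tilde{\mathcal B}_x^*\tilde{\mathcal B}_x$ on $\mathcal K$.

*First moment.* For any matrix $Y$,
$$\mathbb E\sum_j(\operatorname{Im}\bar x_j(Yx)_j)^2=\tfrac12\sum_{j\ne l}|Y_{jl}|^2+2\sum_j(\operatorname{Im}Y_{jj})^2 .$$
Thus $\mathbb ET_x\preceq2I$. Bessel's inequality gives $\sum_i\|Q^\perp H_iQ^\perp\|_F^2\le n_k^2$, and hence $\sum_i\|A_i\|_F^2\ge(D-n_k^2)/2$. It also gives
$$\sum_{i,j}|(A_i)_{jj}|^2=\sum_{i,j}|(Q^\perp H_i)_{jj}|^2\le n_k .$$
Therefore $\mathbb E\operatorname{Tr}T_x\ge(D-n_k^2-2n_k)/4\ge D/6$.

*Second moment.* Put $G=\sum_iA_ixx^\dagger A_i^\dagger$. Taking entrywise imaginary parts does not increase the Schatten 4-norm, so
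$$\operatorname{Tr}T_x^2\le\sum_{j,l}|x_j|^2|x_l|^2|G_{jl}|^2 .$$
By Cauchy–Schwarz, (F5) and Wick's formula,
$$\mathbb E\operatorname{Tr}T_x^2\le C\,\mathbb E\|G\|_F^2=C\Big(\sum_{i,i'}|\operatorname{Tr}A_i^\dagger A_{i'}|^2+\|Q\Sigma Q\|_F^2\Big)\le C(1+k)D.$$

*Conclusion.* A uniformly chosen eigenvalue of $\sum_{q\le k}T_{x_q}$ has mean at least $k/6$ and second moment at most $Ck^2$. By the Paley–Zygmund inequality there is an absolute $c_0>0$ such that, with probability at least $2c_0$, at least $2c_0D$ eigenvalues are at least $k/12\ge1/4$.

The stacked maps $\mathcal B$ and $\tilde{\mathcal B}$ differ by a map of real rank at most $2kn_k$. Since $\sum_kn_k\le D$ and the harmonic series diverges, some $k\in[3\sqrt D,C\sqrt D]$ satisfies $2kn_k\le c_0D$. Interlacing of singular values finishes the proof. ∎

**Lemma 9.** Let $d$ be large, $2\le N<d$ and $s=d-N$. With probability at least $1-Cd^{-10}$,
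$$\sum_{q\le d}\mathcal B_{x_q}^*\mathcal B_{x_q}\succeq\exp(-Cd^2\log^3d/s^2)\,I\quad\text{on }\mathsf H .$$

*Proof.* We expose the vectors in order, and abort if some $\|x_q\|>d$. This has probability at most $d^{-10}$. Otherwise every stacked map has norm at most $d^3$.

Let $S$ be the sum over the first $N$ vectors. Then $\det(8S)$ is an integer polynomial of degree at most $4d^2$ in standard real Gaussians. It is nonzero by Lemma 7 with $m=N$ and $r=N-1$. Its $L^2$ norm is at least one, because its top-degree coefficients are also Hermite coefficients.

By (F5), $\det S\ge e^{-Cd^2\log d}$ with probability at least $1-Cd^{-10}$. On this event, for any $L>0$, the number of eigenvalues of $S$ below $\eta=e^{-L}$ is at most $D_0=Cd^2\log d/L$.

Now proceed in rounds. Let $\mathcal K$ be the span of the eigenvectors of $S$ with eigenvalue below $\eta$, and stop if $\mathcal K=0$. Otherwise apply Lemma 8 with fresh vectors, obtaining a stacked map $\mathcal B$.

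With probability at least $c$, there is $\mathcal K_1\subset\mathcal K$ of dimension at least $c\dim\mathcal K$ on which $\|\mathcal BH\|\ge\|H\|_F/2$. For $H=H_0+H_1\in\mathcal K^\perp\oplus\mathcal K_1$ we then have
$$\|H_0\|_F^2\le\langle H,SH\rangle/\eta,\qquad\|H_1\|_F\le2\|\mathcal BH\|+2d^3\|H_0\|_F.$$
So the quadratic form of $S+\mathcal B^*\mathcal B$ is at least $\eta d^{-7}\|H\|_F^2$ on this subspace.

At the end of every round, replace $S$ by $S+\mathcal B^*\mathcal B$ and $\eta$ by $\eta d^{-7}$. By the min–max principle, $\dim\mathcal K$ never increases, and a successful round multiplies it by at most $1-c$. Its expectation, counted as zero after an abort, therefore contracts by $1-c^2$ per round. After $C\log d$ rounds, it is zero except with probability $d^{-10}$.

The rounds use at most $C\sqrt{D_0}\log d$ vectors. This is at most $s$ when $L=C'd^2\log^3d/s^2$ with $C'$ large. The final threshold is at least $e^{-L-C\log^2d}$. ∎

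### 5. Removing the noise

**Lemma 10.** Under the hypotheses of Lemma 9, there is $K$ with $\log K\le Cd^2\log^3d/s^2$ and ${\rm TV}(P_N,P_N^K)\le d^{-5}$.

*Proof.* Write $z_j=U\psi_j=(\sqrt{y_{qj}}e^{i\theta_{qj}})_q$. The variables $U$, $y$ and $\theta$ are independent, and $\theta$ is uniform on a torus. The noise can be realized by normalizing the vectors
$$z_j+G_j^{-1/2}(I-z_jz_j^\dagger)\zeta_j,$$
where $G_j\sim{\rm Gamma}(K+1)$ and $\zeta_j$ is standard complex Gaussian.

Condition on $y$, $G$ and $\zeta$. Let $\Gamma_0(\theta),\Gamma_1(\theta)\in\mathsf H$ be the off-diagonal parts of the Gram matrices before and after the noise. After rotation by the Haar matrix $U^\dagger$, the law of a tuple of unit vectors depends only on its Gram matrix. It therefore suffices to compare the conditional laws of $\Gamma_0$ and $\Gamma_1$.

Put $\Delta=\Gamma_1-\Gamma_0$ and $\Gamma_\tau=\Gamma_0+\tau\Delta$ for $\tau\in[0,1]$. Let $\mathsf J_\tau$ be the differential of $\Gamma_\tau$ in $\theta$, and let $S_\tau=\mathsf J_\tau\mathsf J_\tau^*$.

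If $x_q$ is the conjugate of row $q$ of $(z_1,\dots,z_N)$, then $\mathsf J_0^*H=-2(\mathcal B_{x_q}H)_q$. These rows come from a Gaussian matrix by normalizing its columns. Moreover $\mathcal B_{\Lambda x}H=\mathcal B_x(\Lambda H\Lambda)$ for real diagonal $\Lambda$. Lemma 9 thus gives $S_0\succeq\eta I$ with probability at least $1-Cd^{-10}$, where $\eta=\exp(-Cd^2\log^3d/s^2)$.

Take $K=\lceil\eta^{-10}\rceil$. By Markov's inequality, $\|\zeta_j\|^2/G_j\le d^{12}/K$ for all $j$, except with probability $d^{-10}$. On this event,
$$\|\Gamma_0\|_{C^2}\le d^C,\qquad\|\Delta\|_{C^2}\le d^C\eta^5 .$$
Define the Lipschitz cutoff $\chi=(1-\eta^2\operatorname{Tr}S_0^{-1})_+$, equal to zero where $S_0$ is singular. Then $\mathbb E(1-\chi)\le Cd^{-10}$, and $S_\tau\succeq\eta^2I/4$ wherever $\chi>0$.

For smooth $f$ with $|f|\le1$, integration by parts on the torus gives
$$\frac{d}{d\tau}\mathbb E_\theta[\chi f(\Gamma_\tau)]=-\mathbb E_\theta\big[f(\Gamma_\tau)\operatorname{div}(\chi\,\mathsf J_\tau^*S_\tau^{-1}\Delta)\big].$$
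The divergence has modulus at most $d^C\eta^{-4}\|\Delta\|_{C^2}\le d^{C}\eta$. Integrate in $\tau$, take the supremum over $f$, and average over the conditioning. This yields ${\rm TV}\le Cd^{-10}+d^C\eta\le d^{-5}$. ∎

*Proof of part 2.* Put $s=d-N$. We may assume that $d$ is large and $s\ge d^{7/8}\log d$, since otherwise the bound is trivial.

Let $m=\lfloor s/2\rfloor$, and choose $K$ by Lemma 10 for $N+m$ samples. Lemma 6 applies at each step up to $N+m$, with $\sigma\ge s/2$. Together with Lemma 3, it gives
$${\rm KL}(P^K_{N+m}\|Q_{N+m})\le Cd\cdot\frac{d^{3/2}\log d}{s}\cdot\frac{d^2\log^3d}{s^2}.$$
Lemma 2 now yields $g\le Cd^{7/2}\log^4d/s^4$. ∎

### 6. Learning above the threshold

We return to the original labels, with $q\le r$.

*Proof of part 4.* The flags $(\Pi_1,\dots,\Pi_r)$ form a compact manifold without boundary, of dimension $rN_0$ where $N_0=2d-r-1$. The labels of $N_0$ inputs map this manifold smoothly to $\mathbb R^{rN_0}$.

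At the standard flag, the differential in the direction $(i[H,\Pi_q])_q$ is $\pm2((\mathcal B_{\psi_j}H)_q)_{q,j}$. By Lemma 7, its determinant is a nonzero polynomial in the inputs. Equivariance and Fubini's theorem show that, for almost all inputs, the differential is invertible at almost every flag.

The label therefore has a density, and by Sard's theorem it is almost surely a regular value. Its fibre is then finite. By the area formula, every point of the fibre has positive posterior mass.

One further Haar input almost surely separates finitely many distinct flags. So $N_0+1$ samples leave exactly one consistent flag, and $g_{\rm C}=1$. This argument is valid in every dimension at least two.

For the converse, a smooth map from a closed manifold to Euclidean space of the same dimension has degree zero modulo two. At $N_0$ samples the fibre thus contains a second flag. We show that this flag gives a different $A$.

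Suppose it gives the same $A$. Count index $d$ as observed when $r=d-1$. Then every observed index lies in a fully observed eigenspace of $O$, of some dimension $e\le d-1$. The two flags give two bases of the corresponding eigenspace of $A$, with equal intensities on the projected inputs.

After normalization, these projections are $N_0\ge e+1$ independent Haar states. By the uniqueness just proved, applied in dimension $e$, the two bases almost surely define the same projections. This holds in every such eigenspace, so the two flags coincide, a contradiction. Hence $g_{\rm C}<1$ at $N_0$, and also for smaller $N$. ∎

*Proof of part 3.* If $r\ge(1-\varepsilon)d$, apply part 4. Otherwise, for $d\ge1/\varepsilon$, we have $\operatorname{rank}O=r$, and Cauchy–Schwarz gives $\|O_0\|_F^2\ge\varepsilon\operatorname{Tr}O^2$.

Let $F_q$ be the conditional mean of $\Pi_q-I/d$ given the inputs and the $q$-th row of labels. Put $a=\mathbb E\|F_q\|_F^2$, which does not depend on $q$. Multiplying the inputs by independent random radii simulates Gaussian measurements, so (F6) gives $a\ge a_\varepsilon>0$ for large $d$.

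For fixed inputs, $F_q$ is a mean-zero function of $\Pi_q$, and it is the same function for every $q$. By (F2), $|\mathbb E\operatorname{Tr}F_pF_q|\le a/(d-1)$ for $p\ne q$. So $T=\sum_{q\le r}o_qF_q$ satisfies $\mathbb E\|T\|_F^2\le2a\operatorname{Tr}O^2$.

Finally,
$$\mathbb E[A|\Pi_q]=\frac d{d-1}\Big(o_q-\frac{\operatorname{Tr}O}d\Big)\Big(\Pi_q-\frac Id\Big),$$
so $\mathbb E\operatorname{Tr}AT\ge a\|O_0\|_F^2$. Inequality (1) gives $g_{\rm C}\ge\varepsilon a_\varepsilon/2$. ∎

## Appendix D: Proofs of Theorems 2 and 3

Let $G$ be the group of unitaries that have every $\psi_j$ as an eigenvector. Non-orthogonal eigenvectors share an eigenvalue. So $G$ consists of one phase on each $E_i$ with $i\ge1$, and an arbitrary unitary on $E_0$.

Averaging conjugation over $G$ gives $\mathcal E$. This is an orthogonal projection that fixes $I$ and has rank $\sum_{i\ge1}(\operatorname{Tr}E_i)^2+\mathbf 1[E_0\ne0]$.

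*Theorem 2.* The posterior is uniform on $UG$, so $\mathbb E[A|\mathcal D]=\mathcal E(A)$. The matrix $A$ is isotropic in the $(d^2-1)$-dimensional space of traceless Hermitian matrices. Hence $g_{\rm RQ}=(\operatorname{rank}\mathcal E-1)/(d^2-1)$.

For orthonormal inputs, $\mathcal E(A)$ depends only on the numbers $\langle\psi_j|A|\psi_j\rangle$. The classical labels determine these numbers and are themselves determined by the quantum responses. So $g_{\rm C}=g_{\rm RQ}$. ∎

*Theorem 3.* The posterior is uniform on $GU$, so $\mathbb E[A|\mathcal D]=U^\dagger\mathcal E(O_0)U$. This gives the formula. Rotating all inputs by a common Haar unitary has the same effect on it as rotating $O_0$, which gives the second claim. For the last claim, take the $N$ eigenvectors of $O_0$ whose eigenvalues have the largest moduli. ∎
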